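\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=magenta]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}

\title{Fine-tuning Diffusion Models without Coverage:\\ Exploration, Convergence, and Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
Reward fine-tuning of a diffusion model is a stochastic control problem with Kullback--Leibler (KL) regularization. When the regularization is weak, the optimal model lives on outputs that the pre-trained model produces with exponentially small probability. We show that this lack of coverage is no obstacle once the optimal control is linear in $p$ known features. For every regularization strength, a branching algorithm reaches KL error $\eps$ with $O(p\log(pG/\eps))$ exact reward evaluations and $\tO(pG(p+1/\eps))$ simulated trajectories, where $G$ bounds the energy of the features. The bounds hold in continuous time. They involve neither the dimension nor the regularity of the pre-trained score or of the reward. With noisy rewards and slightly misspecified features, the algorithm satisfies, after a polynomial burn-in, the oracle inequality of linear regression with an absolute constant. Both query rates are optimal up to logarithms. Under the same assumption, policy gradient can be trapped at a bad local maximum, even with one parameter. We also treat nonlinear classes of bounded eluder dimension and give a polynomial-time discretization.
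\end{abstract}

\section{Introduction}

Diffusion models \cite{Ho20,song21} are trained to reproduce a data distribution. Most applications ask for something else: an image that follows a prompt, or a molecule with a prescribed property. Fine-tuning closes this gap by changing the drift of the sampler so as to maximize a reward, minus $\beta$ times the KL divergence from the pre-trained model \cite{black24,fan23,domingo25}. The step matters most when the desired outputs are rare under the pre-trained model. Otherwise one could draw a few samples and keep the best.

Han, Razaviyayn and Xu \cite{han24} analyzed fine-tuning as a control problem and proved that a policy iteration converges linearly. Their scheme evaluates exact expectations at every state, and it needs $\beta$ to dominate constants that grow geometrically along the denoising steps. They proposed two directions for further work. One is a linear parameterization that contains the optimal control, for which they conjectured a linear rate for policy gradient. The other is a global convergence theory for parametric algorithms in continuous time.

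Behind both is a basic question. \emph{If the optimal control is representable, can it be found efficiently, however small $\beta$ is?} There are reasons for doubt. The pre-trained model may reach the high-reward region with probability $e^{-\Theta(1/\beta)}$, so its samples carry almost no signal. For language models, a coverage coefficient of this kind is a lower bound on the cost of alignment \cite{foster25}. In general reinforcement learning (RL), linear realizability of the optimal solution does not prevent exponential query complexity \cite{weisz21}. We prove that for diffusion models the answer is nevertheless yes.

\subsection*{Our work and contributions.}
Suppose that the optimal control lies in the span of $p$ features of total energy at most $G$, up to an error $\zeta$. Coverage can then be as poor as $e^{-\Theta(G)}$. Write $\Er$ for the KL divergence from the returned model to the optimal one. We obtain the following.
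\begin{enumerate}[(i)]
\item With exact rewards and $\zeta=0$, error $\eps$ is reached with $O(p\log(pG/\eps))$ reward queries and $\tO(pG(p+1/\eps))$ simulated trajectories (Theorem \ref{thm:main}). The only optimization subproblem is convex least squares.
\item With reward noise of level $\varsigma$ and $\zeta$ at most about $1/p$, a burn-in of $\tO(p+p^3\varsigma^2/\beta^2)$ queries followed by $2n$ more gives (Theorem \ref{thm:noisy})
\[
\E[\Er]\le C\Big(\zeta^2+\Big(1+\frac{\varsigma^2}{\beta^2}\Big)\frac{p\log n}{n}\Big),\qquad C\text{ an absolute constant}.
\]
\item Both query rates are optimal up to logarithms. If the class only contains a nearly optimal policy, exponentially many queries may be needed (Theorem \ref{thm:lower}). Local ascent can fail even under exact realizability (Proposition \ref{prop:trap}).
\item Polynomial query and simulation bounds persist for nonlinear classes, with the eluder dimension in place of $p$ (Theorem \ref{thm:eluder}).
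\end{enumerate}
To our knowledge, these are the first guarantees for fine-tuning diffusion models with function approximation in which both queries and computation are polynomial, with no coverage condition, no lower bound on $\beta$ and no planning oracle.

The main idea is to measure time along a trajectory by the uncertainty accumulated about the control. By branching, and without looking at the reward, we find a partial trajectory at which this clock is about to stop. The remaining uncertainty is then of a small order $h$, with a light tail. Two completions of that trajectory give an equation for the unknown parameter whose linear part has size $\sqrt h$ and whose nonlinear part has size $h$. This is a reliable linear measurement, however far the current policy is from optimal.

\subsection*{Related literature.}

\paragraph{Theory of fine-tuning.}
Mou \cite{mou25} asked whether fine-tuning is harder than regression, and proved oracle inequalities for general value function classes. That method learns the exponentiated value function from pre-trained trajectories, so it relies on their coverage; see Proposition \ref{prop:trap}. Uehara et al.\ \cite{uehara24} and Zhao et al.\ \cite{zhao25} explore by optimism, and the latter obtain fast rates. Both take the solution of a KL-regularized planning problem as given, which is the step we have to carry out. Recent convergence results for regularized policy gradient and policy iteration include \cite{chen26,hernandez26,jiao26}. Without a policy class, tilting a diffusion model is intractable in general \cite{gupta24}, and tractable for linear and low-dimensional convex rewards given exact scores \cite{moitra26a,moitra26b}.

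\paragraph{RL with resets.}
The closest work is that of Foster, Mhammedi and Rohatgi \cite{foster25}. For autoregressive models with a linearly realizable optimal policy, they use resets to replace sequence-level coverage by a bound on one-step density ratios. We take two ideas from this work and from planning with local access \cite{li21,yin22}. One should restart from states where the features are uncertain, and regularization makes the loss of a policy second order in its error. The bounds in \cite{foster25} grow polynomially with the horizon, so they do not pass to continuous time. The uncertainty clock removes this dependence and leads to the optimal number of queries.

\paragraph{Tools.}
The pathwise identity in Lemma \ref{lem:identity} is classical. It underlies the log-variance loss \cite{nusken21}, and regression on reward differences is used in \cite{gao24}. Our search is a splitting method in the spirit of \cite{aldous94}. We also use the determinant argument for linear bandits \cite{abbasi11}, the online Newton step \cite{hazan07}, and the counting argument of \cite{russo13}.

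\subsection*{Notations and Organization.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_H^2=x^\top Hx$. The letters $c,C$ denote positive absolute constants. For a continuous vector martingale $M$, $\langle M\rangle$ is the trace of its quadratic variation. For scalar $M$ with $M_0=0$ we use the exponential inequality \cite[Ch.~IV]{revuz}
\begin{equation}\label{eq:exp}
\mathbb P\big(|M_1|> a,\ \langle M\rangle_1\le v\big)\le 2e^{-a^2/(2v)}.
\end{equation}
Section \ref{sec:setup} sets up the problem. Section \ref{sec:algorithm} develops and analyzes the algorithm. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:discussion} treats nonlinear classes and discretization.

\section{Problem set-up and preliminary results}\label{sec:setup}

\subsection{Problem set-up}

\paragraph{Pre-trained model.}
Time is normalized to $[0,1]$. We work on the canonical space of an initial state $Y_0$ and an independent $d$-dimensional Brownian motion $B$, with law $P^0$ and natural filtration $(\mathcal F_t)$. The pre-trained sampler is
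\[
\dd Y_t=b(t,Y_t)\,\dd t+\sigma_t\,\dd B_t .
\]
We only assume that this equation has a strong solution. In particular, $b$ need not come from an accurate score.

\paragraph{Stochastic control formulation.}
A policy is a progressively measurable process $u$ for which $\int_0^1|u_t|^2\dd t$ is bounded. Set
\[
\ell_u=\int_0^1u_t\cdot\dd B_t-\frac12\int_0^1|u_t|^2\dd t,\qquad P^u=e^{\ell_u}P^0 .
\]
Under $P^u$, the process $W=B-\int u\,\dd t$ is a Brownian motion and $Y$ has drift $b+\sigma_tu_t$. Given a measurable reward $r$ and $\beta>0$, we maximize
\[
J(u)=\E^u\Big[r(Y_1)-\frac\beta2\int_0^1|u_t|^2\dd t\Big].
\]
This is the problem of \cite[Section 4.2]{han24} with constant $\beta$, where $u$ is the rescaled difference between the fine-tuned and pre-trained scores.

Let $F=r(Y_1)/\beta$, and assume $\E^0[e^F+F^2]<\infty$. Put $V_0=\log\E^0[e^F|Y_0]$. By the Gibbs variational principle, the optimal law is $P^*=e^{F-V_0}P^0$ and the optimal value is $J^*=\beta\E[V_0]$. We measure error by
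\[
\Er(u)=\frac{J^*-J(u)}{\beta}=\KL(P^u\|P^*).
\]
Martingale representation of $\E^0[e^F|\mathcal F_t]$ gives the optimal control $u^*$, which satisfies $F=V_0+\ell_{u^*}$ almost surely.

\begin{Assumption}[Realizability]\label{ass:real}
We are given a progressively measurable feature process $\Phi_t\in\R^{d\times p}$ and a number $G\ge1$ with $\int_0^1\|\Phi_t\|_F^2\dd t\le G$. For some unknown $\theta^*\in\R^p$ with $|\theta^*|\le1$,
\[
u_t^*=\Phi_t\theta^*+\mathsf e_t,\qquad \int_0^1|\mathsf e_t|^2\dd t\le\zeta^2\quad\text{almost surely}.
\]
\end{Assumption}

We write $P^\theta,\ell_\theta,J(\theta),\Er(\theta)$ for the policy $u=\Phi\theta$.

\begin{Remark}[Scope of the assumption]
With $\zeta=0$ and $\Phi_t=\phi(t,Y_t)$, this is a continuous-time form of the realizability assumption in \cite[Section 4.1]{han24}, with bounded features. Parameters may be shared across time. Nothing is assumed about value functions or feature covariances. The strength $\beta$ enters through $G$, since $\KL(P^*\|P^0)\le G/2$ when $\zeta=0$. Taking $Y=B$ covers sampling from an unnormalized density, with no isoperimetric condition.
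\end{Remark}

\paragraph{Access model.}
A \emph{rollout} simulates a policy up to time $1$, either from a fresh $Y_0$ or from an initial segment of an earlier trajectory. It records the integrals of the features along the way. A \emph{reward query} at $y$ returns $r(y)$ plus independent centered $\varsigma$-sub-Gaussian noise, where $\varsigma\ge0$ is known. We count the two costs separately.

\subsection{A pathwise identity and the failure of local ascent}

\begin{Lemma}\label{lem:identity}
Let $u$ be a policy and $w=u^*-u$. Almost surely,
\begin{equation}\label{eq:identity}
F-\ell_u=V_0+\int_0^1w_t\cdot\dd W_t-\frac12\int_0^1|w_t|^2\dd t .
\end{equation}
If $\int_0^1|u^*_t|^2\dd t$ is bounded, then $\Er(u)=\frac12\E^u\int_0^1|w_t|^2\dd t$. In particular, Assumption \ref{ass:real} gives
\begin{equation}\label{eq:error}
\Er(\theta)\le\E^\theta\int_0^1|\Phi_t(\theta^*-\theta)|^2\dd t+\zeta^2 .
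\end{equation}
\end{Lemma}

\begin{proof}
Substitute $\dd B=\dd W+u\,\dd t$ in $F-\ell_u=V_0+\ell_{u^*}-\ell_u$, and take expectations under $P^u$.
\end{proof}

The error is quadratic in $\theta-\theta^*$ only under a measure that itself depends on $\theta$. The next example shows that this dependence matters.

\begin{Proposition}[A trap under exact realizability]\label{prop:trap}
For all large $G$, there is an instance with $d=p=1$, $\beta=1/G$ and $\zeta=0$ such that:
\begin{enumerate}[(i)]
\item $\Er\ge G/9$ along every continuous curve of parameters that starts at $\theta=0$ and on which $J$ does not decrease;
\item $\E^0[F^2]\le64e^{-G/16}$.
\end{enumerate}
\end{Proposition}

By (i), the policy gradient flow started at the pre-trained model never approaches the optimum. By (ii), noisy rewards of pre-trained samples cannot distinguish the instance from $r=0$ without exponentially many samples. The conjecture in \cite{han24} concerns large $\beta$ and separate parameters for each step, so it is not contradicted.

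\begin{proof}
Let $Y=B$ and $F=\log(1+e^{\sqrt GY_1-3G/8})$. Then $\E^0[e^F|\mathcal F_t]=1+e^{Z_t}$ with $Z_t=\sqrt GY_t-Gt/2+G/8$. Hence $u_t^*=\sqrt G/(1+e^{-Z_t})$ and $J^*/\beta\ge G/8$. Take $\Phi=u^*$ and $\theta^*=1$.

Let $|\theta|\le1/8$. Then $|Y_t-W_t|\le t\sqrt G/8$ under $P^\theta$. Since $\log(1+e^s)\le ke^{s/k}$ for $k\ge1$,
\[
\E^\theta[F]\le4\,\E\big[e^{(\sqrt GW_1-G/4)/4}\big]=4e^{-G/32}.
\]
For $t\le1/8$ we have $Z_t\ge\sqrt GW_t$, so $\E^\theta\int_0^1\Phi_t^2\dd t\ge G/64$. Therefore $J(\pm1/8)/\beta\le4e^{-G/32}-G/8192<0<J(0)/\beta$. An ascending curve from $0$ stays in $(-1/8,1/8)$, where $\Er\ge G/8-4e^{-G/32}$. Part (ii) follows from the same elementary inequality with $k=8$.
\end{proof}

\section{Algorithm development and convergence analysis}\label{sec:algorithm}

Fix $\eps,\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$. Set
\begin{equation}\label{eq:Lambda}
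\Lambda=\Big\lceil C_0\log\frac{2pG}{\eps\delta}\Big\rceil,\qquad \kappa=\frac{\eps}{16G}.
\end{equation}
The notation $\tO$ hides powers of $\Lambda$.

\subsection{Proposed algorithm}

Fix a policy $u$. A \emph{clock} is a continuous, adapted, nondecreasing process $U$ with $U_0=0$ and $U_1\le4G$. Given $h\in(0,1)$, let $\tau_j=\inf\{t\le1:U_t\ge jh\}$, with $\inf\emptyset=\infty$. A \emph{node of depth $j\ge0$} is a trajectory stopped at $\tau_j<\infty$. A \emph{continuation} of a node $\chi$ is a rollout from it, and has law $P_\chi=P^u(\cdot\,|\,\chi)$. The empty trajectory is called the \emph{root}. It has depth $-1$, and its continuations have law $P^u$.

Algorithm \ref{algo:search} moves deeper as long as it sees a node whose clock is likely to keep running. It makes no reward query.

\begin{algorithm}[H]
\caption{Frontier search}\label{algo:search}
\begin{algorithmic}[1]
\STATE {\bf Input:} policy $u$, clock $U$, step $h$, tolerance $\pi$. Let $\chi$ be the root.
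\LOOP
\STATE Let $j$ be the depth of $\chi$. Set $\alpha=\kappa$ if $\chi$ is the root, and $\alpha=\pi$ otherwise.
\STATE Draw $\lceil\Lambda/\alpha\rceil$ continuations of $\chi$. Collect their nodes of depths $j+1,\dots,j+\Lambda-1$.
\STATE Test each collected node with $\Lambda$ fresh continuations. It passes if at least $3\Lambda/8$ reach the next depth.
\STATE If no node passes, return $\chi$. Otherwise replace $\chi$ by the first node that passes.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The main algorithm maintains an estimate $\theta$ and a matrix $H\succeq I$, and uses the \emph{uncertainty clock}
\[
U_t^H=\int_0^t\|\Phi_sH^{-1/2}\|_F^2\,\dd s .
\]
This clock bounds the error of the control: for every $\Delta\in\R^p$ and $t\le t'$,
\begin{equation}\label{eq:clock}
\int_t^{t'}|\Phi_s\Delta|^2\dd s\le\|\Delta\|_H^2\,(U^H_{t'}-U^H_t).
\end{equation}
For a continuation of a node that ends at time $\tau$, let $\xi=\int_\tau^1\Phi_t^\top\dd W_t$. Primes refer to a second continuation of the same node. The pair is \emph{informative} if
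\begin{equation}\label{eq:informative}
U^H_1-U^H_\tau<\Lambda h\ \text{ on both},\qquad \|\xi-\xi'\|_{H^{-1}}^2\ge h/4,\qquad |\xi-\xi'|^2\le G\Lambda^2 .
\end{equation}

\begin{algorithm}[H]
\caption{Branching Regression for Fine-Tuning (BR-FT)}\label{algo:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} step $h$. Set $\theta=0$, $H=I$ and $n_0=1+\lfloor\varsigma^2p\Lambda^3/(\beta^2h)\rfloor$.
\FOR{$k=1,\dots,p\Lambda$}
\STATE Run Algorithm \ref{algo:search} with $u=\Phi\theta$, $U=U^H$ and $\pi=\Lambda^{-2}$. If it returns the root, leave the loop.
\STATE Draw $\Lambda^3$ pairs of continuations of the returned node and pick an informative pair. If there is none, leave the loop.
\STATE Average $n_0$ reward queries at each of the two outputs. Divide by $\beta$ to get $\widehat F$ and $\widehat F'$.
\STATE Set $D=(\widehat F-\ell_\theta)-(\widehat F'-\ell_\theta')$, $\ x_k=2(\xi-\xi')/\sqrt h$ and $g_k=\theta\cdot x_k+2D/\sqrt h$.
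\STATE Update $H\leftarrow H+x_kx_k^\top$ and $\theta\leftarrow\arg\min_{|\vartheta|\le1}\big\{|\vartheta|^2+\sum_{i\le k}(g_i-\vartheta\cdot x_i)^2\big\}$.
\ENDFOR
\RETURN $(\theta,H)$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

Our main result is the following.

\begin{Theorem}[Global convergence without coverage]\label{thm:main}
Let $\beta>0$ be arbitrary, let $\varsigma=0$, and put $h=\min(\eps,1/p)/\Lambda^4$. Suppose Assumption \ref{ass:real} holds with $\zeta^2\le h/(p\Lambda^4)$. With probability at least $1-\delta$, Algorithm \ref{algo:main} returns $\theta$ with $\Er(\theta)\le\eps$. It uses at most
\[
2p\Lambda=O\Big(p\log\frac{2pG}{\eps\delta}\Big)\ \text{ reward queries}\qquad\text{and}\qquad \tO\Big(pG\Big(p+\frac1\eps\Big)\Big)\ \text{ rollouts}.
\]
\end{Theorem}

For $\zeta=0$ the error thus decays geometrically in the number of reward queries. On the instance of Proposition \ref{prop:trap}, constant accuracy takes $O(\log(1/\beta))$ queries and $\tO(1/\beta)$ rollouts.

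The proof has three parts. The search either certifies that the current policy meets little uncertainty, or finds a node where the clock is about to stop. At such a node, informative pairs are frequent. Each informative pair doubles $\det H$ and keeps $\theta^*$ in the confidence ellipsoid, which can happen fewer than $p\Lambda$ times.

We use two conventions. First, an event is \emph{negligible} if its probability given the past is at most $2e^{-\Lambda/32}$. A run involves at most $(pG\Lambda/\eps)^C$ such events, so by \eqref{eq:Lambda} their union has probability at most $\delta$. Second, each round starts from fresh trajectories, and each node is selected among finitely many continuations of the previous one. By induction, given the earlier rounds, every trajectory of a round has a law that is absolutely continuous with respect to $P^0$. Almost sure statements, such as \eqref{eq:identity} and the martingale property under $P_\chi$, therefore apply to the selected nodes.

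\begin{Lemma}[Outcome of the search]\label{lem:search}
Suppose $2^{1-\Lambda}\le\pi\le1$. Algorithm \ref{algo:search} uses $O(\Lambda^3(1/\kappa+G/(h\pi)))$ rollouts. Outside at most that many negligible events, one of the following holds.
\begin{enumerate}[(i)]
\item It returns the root, and $P^u(U_1\ge\Lambda h)\le2\kappa$.
\item It returns a node $\chi$, ending at a time $\tau$, such that
\begin{equation}\label{eq:frontier}
P_\chi(U_1-U_\tau\ge h)\ge1/4,\qquad P_\chi(U_1-U_\tau\ge\Lambda h)\le2\pi .
\end{equation}
\end{enumerate}
\end{Lemma}

\begin{proof}
The depth increases at every move and never exceeds $4G/h$. An iteration uses $O(\Lambda^3/\alpha)$ rollouts. This gives the cost.

Let $s(\chi)$ be the probability that a continuation of $\chi$ reaches the next depth. By Hoeffding's inequality, it is negligible that a given node with $s<1/4$ passes, or that a given node with $s>1/2$ fails. Exclude these events. A returned node other than the root has passed a test, so it satisfies the first inequality in \eqref{eq:frontier}.

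Let $A$ be the event that a continuation of the current $\chi$ contains a node with $s>1/2$ at one of the depths $j+1,\dots,j+\Lambda-1$. If $P_\chi(A)>\alpha$, the probability that none of the $\lceil\Lambda/\alpha\rceil$ continuations lies in $A$ is at most $e^{-\Lambda}$. Exclude this too. Then the returned $\chi$ has $P_\chi(A)\le\alpha$.

To reach depth $j+\Lambda$ outside $A$, a continuation must advance from $\Lambda-1$ successive nodes with $s\le1/2$. Conditioning successively at the times $\tau_i$, this has probability at most $2^{1-\Lambda}\le\alpha$. So depth $j+\Lambda$ is reached with probability at most $2\alpha$, which proves the remaining inequalities.
\end{proof}

The next lemma converts uncertainty into a visible fluctuation.

\begin{Lemma}\label{lem:fourth}
Let $M$ be a continuous vector martingale with $M_0=0$ and $\langle M\rangle_1\le\eta$. Then
\[
\E|M_1|^4\le6\eta\,\E|M_1|^2,\qquad \mathbb P\Big(|M_1|^2\ge\frac12\E|M_1|^2\Big)\ge\frac{\E|M_1|^2}{24\eta}.
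\]
\end{Lemma}

\begin{proof}
It\^o's formula and $|M_t|^2\le\E[|M_1|^2|\mathcal F_t]$ give
\[
\E|M_1|^4\le6\,\E\int_0^1|M_t|^2\dd\langle M\rangle_t\le6\,\E\big[|M_1|^2\langle M\rangle_1\big].
\]
The second claim follows from the Paley--Zygmund inequality.
\end{proof}

\begin{Lemma}[Informative pairs]\label{lem:pair}
Suppose $\chi$ satisfies \eqref{eq:frontier} with $U=U^H$ and $\pi=\Lambda^{-2}$. Two independent continuations of $\chi$ form an informative pair with probability at least $1/(200\Lambda)$.
\end{Lemma}

\begin{proof}
On each continuation, stop the martingale $H^{-1/2}\int_\tau^{\,\cdot}\Phi_t^\top\dd W_t$ when the clock has advanced by $\Lambda h$. Let $M$ be the difference of the two stopped martingales. Then $\langle M\rangle_1\le2\Lambda h$ and
\[
\E|M_1|^2=2\,\E_\chi\big[\min(U_1-U_\tau,\Lambda h)\big]\ge h/2 .
\]
By Lemma \ref{lem:fourth}, $|M_1|^2\ge h/4$ with probability at least $1/(96\Lambda)$. Except with probability $4\Lambda^{-2}$, neither martingale is stopped, and then $M_1=H^{-1/2}(\xi-\xi')$. Since $\E|\xi-\xi'|^2\le2G$, the last condition in \eqref{eq:informative} fails with probability at most $2\Lambda^{-2}$. Finally, $1/(96\Lambda)-6\Lambda^{-2}\ge1/(200\Lambda)$ because $C_0$ is large.
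\end{proof}

We analyze Algorithm \ref{algo:main} for a range of $h$ and with noise, since both are needed later.

\begin{Proposition}\label{prop:explore}
Let $\eps/(p\Lambda^4)\le h\le1/(p\Lambda^4)$, and suppose Assumption \ref{ass:real} holds with $\zeta^2\le h/(p\Lambda^4)$. Algorithm \ref{algo:main} uses at most $2p\Lambda n_0$ reward queries and $\tO(pG(1/\eps+1/h))$ rollouts. With probability at least $1-\delta$, its output satisfies
\begin{equation}\label{eq:certificate}
\|\theta-\theta^*\|_H^2\le2,\qquad P^\theta(U_1^H\ge\Lambda h)\le2\kappa .
\end{equation}
\end{Proposition}

\begin{proof}
The costs follow from Lemma \ref{lem:search}. We exclude the negligible events of that lemma, and the following ones.
\begin{itemize}
\item None of the $\Lambda^3$ pairs is informative (Lemma \ref{lem:pair}).
\item A continuation drawn in line 4 has $|\int_\tau^1\mathsf e_t\cdot\dd W_t|>\zeta\sqrt\Lambda$. We apply \eqref{eq:exp} to each of them, before the selection.
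\item The noise in $\widehat F-\widehat F'$ exceeds $(\varsigma/\beta)\sqrt{\Lambda/n_0}$ in absolute value.
\end{itemize}

\underline{Step 1: Accuracy of a new label.} Suppose that $\Delta=\theta^*-\theta$ satisfies $\|\Delta\|_H^2\le2$ at the start of round $k$. Subtract the identities \eqref{eq:identity} for the two selected trajectories. The term $V_0$ and the integrals over $[0,\tau]$ cancel. On $[\tau,1]$ we have $w=\Phi\Delta+\mathsf e$. By \eqref{eq:clock} and \eqref{eq:informative}, each trajectory satisfies
\[
0\le\frac12\int_\tau^1|w_t|^2\dd t\le2\Lambda h+\zeta^2 .
\]
Hence $|D-\Delta\cdot(\xi-\xi')|\le2\Lambda h+\zeta^2+2\zeta\sqrt\Lambda+(\varsigma/\beta)\sqrt{\Lambda/n_0}$. Multiplying by $2/\sqrt h$ and using the conditions on $h$, $\zeta$ and $n_0$,
\begin{equation}\label{eq:label}
|g_k-\theta^*\cdot x_k|\le\frac{4+6+2}{\Lambda\sqrt p}\le\frac1{\sqrt{p\Lambda}} .
\end{equation}

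\underline{Step 2: The ellipsoid contains $\theta^*$.} The bound $\|\Delta\|_H^2\le2$ holds initially. Suppose it held at the start of rounds $1,\dots,k$. The objective $\mathcal L$ in line 7 is a nonnegative quadratic with Hessian $2H$, and the new $\theta$ minimizes it over a convex set that contains $\theta^*$. By first-order optimality and \eqref{eq:label},
\[
\|\theta^*-\theta\|_H^2\le\mathcal L(\theta^*)-\mathcal L(\theta)\le1+\frac k{p\Lambda}\le2 .
\]
So the bound holds throughout the run.

\underline{Step 3: Termination.} By \eqref{eq:informative}, $\|x_k\|_{H^{-1}}\ge1$ before the update, so each update at least doubles $\det H$. Also $|x_k|^2\le4G\Lambda^2/h$. After $p\Lambda$ updates we would have
\[
2^{\Lambda}\le(\det H)^{1/p}\le\frac{{\rm tr}\,H}p\le1+\frac{4G\Lambda^3}h,
\]
which contradicts \eqref{eq:Lambda}. Thus the search returns the root in some round, and Lemma \ref{lem:search}(i) gives the second part of \eqref{eq:certificate}.
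\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Proposition \ref{prop:explore}, where now $n_0=1$. The integral $\int_0^1|\Phi_t(\theta^*-\theta)|^2\dd t$ is always at most $4G$. By \eqref{eq:clock}, it is at most $2\Lambda h$ when $U_1^H<\Lambda h$. So \eqref{eq:error} and \eqref{eq:certificate} give $\Er(\theta)\le2\Lambda h+8G\kappa+\zeta^2\le\eps$.
\end{proof}

\subsection{Noisy rewards and an oracle inequality}

With noise, running Algorithm \ref{algo:main} to full accuracy loses a factor of $p$. We run it with a coarse step instead, and finish with on-policy least squares. Given $n\ge2$, set $\eps=1/n$, $\delta=1/(nG)$ and $h=1/(p\Lambda^4)$. Let $(\theta_1,H)$ be the output of Algorithm \ref{algo:main}, and define
\[
\eta=\Lambda h,\qquad \rho=\inf\{t\le1:U_t^H\ge\eta\},\qquad \Theta=\{\theta:|\theta|\le1,\ \|\theta-\theta_1\|_H^2\le2\},\qquad A_1=H .
\]
For $i=1,\dots,n$, draw one $Y_0$ and two independent trajectories from it under $P^{\theta_i}$. Let $x_i$ be the difference of their values of $\int_0^{\rho\wedge1}\Phi_t^\top\dd W_t$. If $\rho=\infty$ on both, query each output once and set $D_i=(\widehat F-\ell_{\theta_i})-(\widehat F'-\ell'_{\theta_i})$. Otherwise set $D_i=0$. Then update
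\begin{equation}\label{eq:ons}
A_{i+1}=A_i+x_ix_i^\top,\qquad \theta_{i+1}=\arg\min_{\theta\in\Theta}\big\|\theta-\theta_i-A_{i+1}^{-1}x_iD_i\big\|_{A_{i+1}} .
\end{equation}
The output $\widehat\theta$ is drawn uniformly from $\theta_1,\dots,\theta_n$.

\begin{Theorem}[Fine-tuning at the regression rate]\label{thm:noisy}
Let $\beta>0$ be arbitrary, and suppose Assumption \ref{ass:real} holds with $\zeta\le1/(p\Lambda^4)$. The procedure above uses at most $2n+\tO(p+p^3\varsigma^2/\beta^2)$ reward queries and $\tO(pG(n+p))$ rollouts, and
\[
\E\big[\Er(\widehat\theta)\big]\le C\Big(\zeta^2+\Big(1+\frac{\varsigma^2}{\beta^2}\Big)\frac{p\log n}n\Big).
\]
\end{Theorem}

The error bound does not contain $G$. The distance between the pre-trained and optimal models affects the number of queries only through logarithms. The reason is that, by \eqref{eq:certificate}, the quadratic term of \eqref{eq:identity} is now a small perturbation along entire trajectories.

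\begin{proof}
Since $\Er\le5G$ on the unit ball, the failure of \eqref{eq:certificate} contributes at most $5/n$. We condition on a first stage that satisfies \eqref{eq:certificate}. Then $\theta^*\in\Theta$, and $\Delta_i=\theta^*-\theta_i$ has $\|\Delta_i\|_H^2\le8$. Note that $\eta\le\Lambda^{-3}$.

\underline{Step 1: The clock rarely reaches $\eta$.} Let $\theta\in\Theta$. The log-likelihood ratio of $P^\theta$ to $P^{\theta_1}$ on $\mathcal F_{\rho\wedge1}$ equals $M_1+\frac12\langle M\rangle_1$, for a $P^\theta$-martingale with $\langle M\rangle_1\le2\eta$. Splitting according to whether it exceeds $1$, and using \eqref{eq:exp},
\begin{equation}\label{eq:rare}
P^\theta(\rho\le1)\le e\,P^{\theta_1}(\rho\le1)+2e^{-1/(16\eta)}\le7\kappa .
\end{equation}

\underline{Step 2: Signal and bias.} Let $z_i=\Delta_i\cdot x_i$ and $X_i=\int_0^{\rho\wedge1}|\Phi_t\Delta_i|^2\dd t\le8\eta$. Then $z_i$ is the terminal value of a martingale with quadratic variation $X_i+X_i'$. By Lemma \ref{lem:fourth},
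\[
\E z_i^2=2\,\E X_i,\qquad \E z_i^4\le96\eta\,\E z_i^2 .
\]
Write $D_i=z_i+a_i+\nu_i$, where $\nu_i$ is the query noise. Given the trajectories, $\nu_i$ is centered with variance at most $2\varsigma^2/\beta^2$. If $\rho=\infty$ on both trajectories, \eqref{eq:identity} gives
\[
|a_i|\le\Big|\int_0^1\mathsf e_t\cdot\dd W_t-\int_0^1\mathsf e_t'\cdot\dd W_t'\Big|+\max(X_i,X_i')+\zeta^2 .
\]
This case contributes at most $9\zeta^2+24\eta\,\E z_i^2$ to $\E a_i^2$. The other case has probability at most $14\kappa$, and there $a_i^2=z_i^2\le(z_i^4+1)/2$. Altogether,
\[
\E a_i^2\le9\zeta^2+7\kappa+72\eta\,\E z_i^2 .
\]

\underline{Step 3: A potential argument.} Let $\Psi_i=\|\Delta_i\|_{A_i}^2$ and $q_i=x_i^\top A_{i+1}^{-1}x_i\le1$. The projection in \eqref{eq:ons} does not increase the distance to $\theta^*$, so
\[
\Psi_{i+1}\le\Psi_i+z_i^2-2z_iD_i+q_iD_i^2 .
\]
Average over $\nu_i$, and use $-2za\le z^2/2+2a^2$ and $q(z+a)^2\le q+z^4+2a^2$. With Step 2 and $384\eta\le1/4$,
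\begin{align*}
\E[\Psi_{i+1}-\Psi_i]&\le\E\Big[-\frac12z_i^2+z_i^4+4a_i^2+\Big(1+\frac{2\varsigma^2}{\beta^2}\Big)q_i\Big]\\
&\le-\frac14\E z_i^2+36\zeta^2+28\kappa+\Big(1+\frac{2\varsigma^2}{\beta^2}\Big)\E q_i .
\end{align*}
Since $q_i=1-\det A_i/\det A_{i+1}$, we have
\[
\sum_{i\le n}q_i\le\log\frac{\det A_{n+1}}{\det H}\le p\log\Big(1+\sum_{i\le n}\|x_i\|_{H^{-1}}^2\Big).
\]
The expectation of this is at most $p\log(1+n)$, because $\E\|x_i\|_{H^{-1}}^2\le2\eta\le1$. Summing over $i$ and using $\Psi_1\le2$,
\[
\frac14\sum_{i\le n}\E z_i^2\le2+n(36\zeta^2+28\kappa)+\Big(1+\frac{2\varsigma^2}{\beta^2}\Big)p\log(1+n).
\]
Finally, \eqref{eq:error} and \eqref{eq:rare} give $\E[\Er(\theta_i)]\le\frac12\E z_i^2+28G\kappa+\zeta^2$, and $G\kappa=1/(16n)$. Averaging over $i$ completes the proof.
\end{proof}

\section{Optimality of the guarantees}\label{sec:lower}

The following bounds hold for every $\beta>0$ and every randomized adaptive algorithm that outputs a policy. The algorithm may use unlimited rollouts and computation.

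\begin{Theorem}\label{thm:lower}
Let $p$ be even, and consider algorithms that make at most $n$ reward queries.
\begin{enumerate}[(i)]
\item Let $\varsigma=0$ and $n\le p/2$. Some instance satisfying Assumption \ref{ass:real} with $\zeta=0$ and $G=p$ forces $\E[\Er]\ge1/4$.
\item Let the noise be $\mathcal N(0,\varsigma^2)$ and $n\ge p\varsigma^2/\beta^2>0$. Some instance satisfying Assumption \ref{ass:real} with $\zeta=0$ and $G=p$ forces $\E[\Er]\ge c\,p\varsigma^2/(\beta^2n)$.
\item Let $\varsigma=0$, let $p$ be large, and let $n\le e^{cp}$. There are features with $G=p^2/4$ and an instance with $\min_{|\theta|\le1}\Er(\theta)\le e^{-cp}$ that forces $\E[\Er]\ge p/64$.
\end{enumerate}
\end{Theorem}

Parts (i) and (ii) match Theorems \ref{thm:main} and \ref{thm:noisy} up to logarithms, the latter for $\varsigma\ge\beta$ and after the burn-in. Part (iii) explains why Assumption \ref{ass:real} is imposed on all trajectories. Accuracy along the optimal trajectories alone is not enough.

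\begin{proof}
In all three parts $Y=B$, and we view $F$ as a function of $y=Y_1$.

(i) Take $d=p$, $\Phi=I$ and $F(y)=\theta^*\cdot y$, with $\theta^*$ uniform on the unit sphere. Then $u^*=\theta^*$, and $\Er(u)\ge\frac12|\E^u\int_0^1u_t\dd t-\theta^*|^2$. We may assume that the queries are orthonormal. Given the answers, the component of $\theta^*$ orthogonal to the queries is uniform on a centered sphere. When $k$ dimensions remain, a query removes in expectation a fraction $1/k$ of its squared norm. The expected squared norm left at the end is therefore at least $1/2$.

(ii) We use Assouad's method. Take $d=p/2$, $\gamma=\varsigma/(2\beta\sqrt n)$, and $F(y)=\gamma\sum_j\mathsf s_j\sin y_j$ with independent uniform signs $\mathsf s_j$. Coordinate $j$ of $u^*$ is one of the two functions
\[
\partial_{y_j}\log\E\exp\big(\pm\gamma\sin(y_j+B_{1-t,j})\big),
\]
both bounded by $\gamma$. Use these $2d$ vector fields, multiplied by $\sqrt d$, as features. Then $|\theta^*|=1$, and the energy is at most $2d^2\gamma^2\le p$.

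Flipping $\mathsf s_j$ changes $r$ by at most $2\beta\gamma$. The KL divergence between the two laws of the transcript is then at most $2n\beta^2\gamma^2/\varsigma^2=1/2$. By Pinsker's inequality, any guess of $\mathsf s_j$ is wrong with probability at least $1/4$.

The optimal output law is the product of the laws $q_{\mathsf s_j}$, where $q_\pm\propto e^{\pm\gamma\sin}\mathcal N(0,1)$ are at total variation distance at least $c\gamma$. Guess $\mathsf s_j$ by taking whichever of $q_\pm$ is closer to the $j$th output marginal of the returned policy. KL divergence to a product measure dominates the sum of the marginal divergences. So each wrong guess adds at least $c^2\gamma^2/2$ to $\Er$, and $\E[\Er]\ge c^2d\gamma^2/8$.

(iii) Take $d=p$, $a=\sqrt d/2$ and $\Phi=aI$. For a uniform unit vector $v$, let
\[
F(y)=(a\,v\cdot y-3a^2/8)_+\,\mathbf 1\{|y|\le2\sqrt d\}\in[0,d].
\]
Then $J^*/\beta\le\log(1+e^{a^2/8})$. Under the parameter $\theta=v$ we have $Y_1=av+W_1$, and $|Y_1|>2\sqrt d$ has probability at most $e^{-d/8}$. Hence $J(v)/\beta\ge a^2/8-Cde^{-d/16}$. This gives $\Er(v)\le e^{-cd}$ and $J^*/\beta\ge d/32-1$.

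For fixed $y$, the event $F(y)>0$ requires $v\cdot y/|y|>3/32$, which has probability at most $e^{-d/250}$. Regard one output of the returned policy as query number $n+1$, and compare with the run in which every answer is zero. The probability of ever meeting a nonzero value is at most $(n+1)e^{-d/250}$. So the expected value of $J/\beta$ is at most $d(n+1)e^{-d/250}\le1$.
\end{proof}

\section{Discussions}\label{sec:discussion}

\subsection{Nonlinear policy classes}

Lemma \ref{lem:search} allows any clock, so linearity is not essential. Let $\mathcal U$ be a finite class of measurable feedback controls $[0,1]\times\R^d\to\R^d$, bounded by $\sqrt G$. Its \emph{eluder dimension} at scale $w_0$ \cite{russo13} is the greatest length of a sequence of points $z_k\in[0,1]\times\R^d$ with the following property. There are $w\ge w_0$ and $v_k,v_k'\in\mathcal U$ such that $|v_k-v_k'|(z_k)>w$ and $\sum_{l<k}|v_k-v_k'|^2(z_l)\le w^2$ for every $k$.

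\begin{Theorem}\label{thm:eluder}
Suppose $u^*\in\mathcal U$. Given an integer $p\ge1$, define $\Lambda$ and $h$ as in Theorem \ref{thm:main}, and set $\gamma=1/(64p\Lambda)$ and $\lambda=\sqrt{\gamma h}/4$. Suppose the eluder dimension of $\mathcal U$ at scale $\sqrt h/8$ is at most $p$. Then there is an algorithm that, with probability at least $1-\delta$, returns $u\in\mathcal U$ with $\Er(u)\le\eps$. It uses $\tO(p^2\log(2|\mathcal U|))$ reward values, each to accuracy $\beta\lambda/2$, and $\tO(p^2G/h+p^2\log|\mathcal U|)$ rollouts.
\end{Theorem}

The algorithm maintains a version space, and we make no claim about the cost of optimizing over it.

\begin{proof}
Start with $\mathcal V_1=\mathcal U$. In round $i$, pick any $u\in\mathcal V_i$. Let $\mathsf w_i(z)$ be the diameter of $\{v(z):v\in\mathcal V_i\}$. Run Algorithm \ref{algo:search} with the clock $U_t=\int_0^t\mathsf w_i(s,Y_s)^2\dd s$ and $\pi=\gamma/(200\Lambda)$. If it returns the root, output $u$. Otherwise draw $\lceil48\Lambda(\Lambda+\log|\mathcal U|)/\gamma\rceil$ pairs of continuations of the returned node. Let $\mathcal V_{i+1}$ consist of the $v\in\mathcal V_i$ with $|(\widehat F-\ell_v)-(\widehat F'-\ell_v')|\le\lambda$ on every pair. Stop in any case after $32p\Lambda^2+1$ rounds.

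Since $F=V_0+\ell_{u^*}$, the control $u^*$ is never removed. So when the root is returned, $\Er(u)\le\frac12\E^u[U_1]\le\Lambda h/2+4G\kappa\le\eps$. It remains to show that this happens in time.

\underline{Step 1: Elimination.} Let $\mu_i$ be the expected occupation measure of $(t,Y_t)$ for a continuation of the node of round $i$, stopped when the clock has advanced by $\Lambda h$. Its mass is at most $1$, and \eqref{eq:frontier} gives $h/4\le\mu_i(\mathsf w_i^2)\le\Lambda h$. Suppose $v\in\mathcal V_i$ has $\mu_i(|v-u^*|^2)\ge\gamma h$. Under $P^u$,
\[
\ell_v-\ell_{u^*}=\int_0^1(v-u^*)\cdot\dd W_t-\frac12\int_0^1\big(|v-u|^2-|u^*-u|^2\big)\dd t .
\]
Argue as in Lemma \ref{lem:pair}. With probability at least $\gamma/(24\Lambda)-4\pi\ge\gamma/(48\Lambda)$, neither continuation of a pair is stopped and their stochastic integrals differ by at least $\sqrt{\gamma h}=4\lambda$. Their $\dd t$-terms then differ by at most $\Lambda h\le\lambda$, and the reward errors add at most $\lambda$. Such a pair removes $v$. By a union bound over $\mathcal U$, outside a negligible event every $v\in\mathcal V_{i+1}$ has $\mu_i(|v-u^*|^2)<\gamma h$.

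\underline{Step 2: Counting rounds.} Suppose the root is not returned in rounds $1,\dots,n$, and set $S=(n\gamma+\Lambda)h$. By Step 1, $\sum_{j\le i}\mu_j(|v-u^*|^2)\le S$ for all $i\le n$ and $v\in\mathcal V_i$. Let $R_i=\max_{v\in\mathcal V_i}|v-u^*|$, so that $R_i\ge\mathsf w_i/2$. We claim that
\begin{equation}\label{eq:count}
\sum_{i\le n}\mu_i(R_i>w)\le pS/w^2\qquad\text{for all }w\ge\sqrt h/8 .
\end{equation}
Make $m$ independent draws from each sub-probability $\mu_i$, and list by round the points with $R_i>w$. Give each listed point a witness $v\in\mathcal V_i$ attaining $R_i$ there. By the law of large numbers, the sum of $|v-u^*|^2$ over the earlier points is at most $m(S+o(1))$. Place each point in the first bucket on whose current contents this sum is at most $w^2$. At most $m(S+o(1))/w^2+1$ buckets are used. Each holds at most $p$ points, by the definition of the eluder dimension. Dividing by $m\to\infty$ proves \eqref{eq:count}.

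Integrating \eqref{eq:count} against $2w\,\dd w$ up to $2\sqrt G$ gives
\[
\frac{nh}{16}\le\sum_{i\le n}\mu_i(R_i^2)\le\frac{nh}{64}+pS\log\frac{256G}h\le\frac{nh}{32}+p\Lambda^2h .
\]
Hence $n\le32p\Lambda^2$. The costs follow from Lemma \ref{lem:search}.
\end{proof}

\subsection{Discrete-time implementation}

So far we have counted rollouts. Regularity of the model matters only for the cost of one rollout.

\begin{Proposition}\label{prop:euler}
Let $\sigma_t=1$, $\varsigma=0$ and $\Phi_t=\phi(t,Y_t)$. Suppose that $b$ and $\phi$ are bounded by $K\ge1$ and $K$-Lipschitz in $(t,y)$, and that Assumption \ref{ass:real} holds with $\zeta=0$ and $G=K^2$. Let $\bar P^\theta$ be the law of the Euler scheme, in which $b$ and $\phi$ are frozen on the cells of a time grid of mesh $\mathsf h$. For some $\mathsf h^{-1}={\rm poly}(d,p,K,1/\eps,1/\delta)$, the algorithm of Theorem \ref{thm:main}, run on the Euler scheme, returns $\theta$ with $\KL(\bar P^\theta\|P^*)\le2\eps$ with probability at least $1-2\delta$. Here both measures are viewed as laws of $Y$.
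\end{Proposition}

Euler rollouts, with their clocks and integrals, are computed exactly from Gaussian increments. The whole procedure therefore consists of polynomially many evaluations of $b$ and $\phi$, arithmetic operations, and least squares problems over a ball.

\begin{proof}
Bars denote frozen quantities, and $\bar u^*=\bar\Phi\theta^*$. All the laws of $Y$ involved are equivalent, so $F=V_0+\int u^*\cdot(\dd Y-b\,\dd t)-\frac12\int|u^*|^2\dd t$ also holds on Euler trajectories. Subtracting the frozen version of this expression gives
\[
F-V_0-\bar\ell_{\theta^*}=\int_0^1(u^*_t-\bar u^*_t)\cdot\dd W_t+\int_0^1f_t\,\dd t,\qquad |u^*_t-\bar u^*_t|\le K\varpi,\quad |f_t|\le3K^2\varpi .
\]
Here $\varpi$ is $\mathsf h$ plus the largest oscillation of $Y$ on a cell.

Let $N$ be the bound on the number of rollouts in Theorem \ref{thm:main}, which does not depend on $\mathsf h$. Each trajectory consists of at most $N$ simulated pieces. By a Gaussian tail bound over all pieces and cells, with probability at least $1-\delta/2$ every trajectory has
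\[
\varpi\le CN\Big(K\mathsf h+\sqrt{d\,\mathsf h\log(dN/(\delta\mathsf h))}\Big).
\]
Now apply \eqref{eq:exp} and take $\mathsf h$ polynomially small. With probability at least $1-\delta$, the two integrals above, taken over $[\tau,1]$, sum to at most $\sqrt{h/p}/\Lambda$ in absolute value on every continuation.

The proof of Proposition \ref{prop:explore} uses the reward only through \eqref{eq:label}. The extra error replaces $4+6+2$ there by $16$, which is harmless. As in the proof of Theorem \ref{thm:main}, we get $\bar\E^\theta\int_0^1|\bar\Phi_t(\theta-\theta^*)|^2\dd t\le\eps$. By Girsanov's theorem,
\[
\KL(\bar P^\theta\|P^*)=\frac12\bar\E^\theta\int_0^1|\bar b+\bar\Phi_t\theta-b-u_t^*|^2\dd t\le\eps+CK^2(K^2\mathsf h^2+d\,\mathsf h)\le2\eps .\qedhere
\]
\end{proof}

\section{Conclusion}

When the optimal control is linearly realizable, fine-tuning a diffusion model needs no coverage from the pre-trained model. For every regularization strength, the reward queries required match those of linear regression up to logarithms and a burn-in, and the simulation cost is polynomial. Local ascent can fail on the same instances, and branching at the frontier of uncertainty repairs it. Several questions remain open. We do not know the best dependence on $p$ of the burn-in or of the tolerated misspecification. Our result for nonlinear classes is not computationally efficient in general. We have also not settled the conjecture of \cite{han24} on plain policy gradient in discrete time.

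\begin{thebibliography}{99}

\bibitem{abbasi11} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.

\bibitem{aldous94} D.~Aldous and U.~Vazirani. ``Go with the winners'' algorithms. In \emph{FOCS}, 1994.

\bibitem{black24} K.~Black, M.~Janner, Y.~Du, I.~Kostrikov, and S.~Levine. Training diffusion models with reinforcement learning. In \emph{ICLR}, 2024.

\bibitem{chen26} Z.~Chen, D.~\v{S}i\v{s}ka, and L.~Szpruch. Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs. arXiv:2605.24939, 2026.

\bibitem{domingo25} C.~Domingo-Enrich, M.~Drozdzal, B.~Karrer, and R.~T.~Q. Chen. Adjoint matching: Fine-tuning flow and diffusion generative models with memoryless stochastic optimal control. In \emph{ICLR}, 2025.

\bibitem{fan23} Y.~Fan et al. DPOK: Reinforcement learning for fine-tuning text-to-image diffusion models. In \emph{NeurIPS}, 2023.

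\bibitem{foster25} D.~J. Foster, Z.~Mhammedi, and D.~Rohatgi. Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. In \emph{COLT}, 2025.

\bibitem{gao24} Z.~Gao et al. REBEL: Reinforcement learning via regressing relative rewards. In \emph{NeurIPS}, 2024.

\bibitem{gupta24} S.~Gupta, A.~Jalal, A.~Parulekar, E.~Price, and Z.~Xun. Diffusion posterior sampling is computationally intractable. In \emph{ICML}, 2024.

\bibitem{han24} Y.~Han, M.~Razaviyayn, and R.~Xu. Stochastic control for fine-tuning diffusion models: Optimality, regularity, and convergence. arXiv:2412.18164, 2024.

\bibitem{hazan07} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69:169--192, 2007.

\bibitem{hernandez26} M.~Hernandez, X.~Qing, M.~Zhou, and Y.~Zhu. Continuous-time policy gradient from discrete data: Convergence analysis and model-free algorithms. arXiv:2610.28580, 2026.

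\bibitem{Ho20} J.~Ho, A.~Jain, and P.~Abbeel. Denoising diffusion probabilistic models. In \emph{NeurIPS}, 2020.

\bibitem{jiao26} Y.~Jiao, P.~Wu, J.~Z. Yang, R.~Zhang, and T.~Zhou. Policy and value iteration for entropy-regularized stochastic control. arXiv:2611.34002, 2026.

\bibitem{li21} G.~Li, Y.~Chen, Y.~Chi, Y.~Gu, and Y.~Wei. Sample-efficient reinforcement learning is feasible for linearly realizable MDPs with limited revisiting. In \emph{NeurIPS}, 2021.

\bibitem{moitra26a} A.~Moitra, A.~Risteski, and D.~Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570, 2026.

\bibitem{moitra26b} A.~Moitra, A.~Risteski, and D.~Rohatgi. The tractability landscape of diffusion alignment: regularization, rewards, and computational primitives. arXiv:2605.11361, 2026.

\bibitem{mou25} W.~Mou. Is RL fine-tuning harder than regression? A PDE learning approach for diffusion models. arXiv:2509.02528, 2025.

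\bibitem{nusken21} N.~N\"usken and L.~Richter. Solving high-dimensional Hamilton--Jacobi--Bellman PDEs using neural networks: perspectives from the theory of controlled diffusions and measures on path space. \emph{Partial Differential Equations and Applications}, 2, 2021.

\bibitem{revuz} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

\bibitem{russo13} D.~Russo and B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In \emph{NeurIPS}, 2013.

\bibitem{song21} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole. Score-based generative modeling through stochastic differential equations. In \emph{ICLR}, 2021.

\bibitem{uehara24} M.~Uehara et al. Feedback efficient online fine-tuning of diffusion models. In \emph{ICML}, 2024.

\bibitem{weisz21} G.~Weisz, P.~Amortila, and C.~Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In \emph{ALT}, 2021.

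\bibitem{yin22} D.~Yin, B.~Hao, Y.~Abbasi-Yadkori, N.~Lazi\'c, and C.~Szepesv\'ari. Efficient local planning with linear function approximation. In \emph{ALT}, 2022.

\bibitem{zhao25} H.~Zhao, C.~Ye, W.~Xiong, Q.~Gu, and T.~Zhang. Logarithmic regret for online KL-regularized reinforcement learning. In \emph{ICML}, 2025.

\end{thebibliography}

\end{document}
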